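# A Short Proof of the Convergence Rates of Plug-in Regularized Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two main theorems of Chernozhukov, Nekipelov, Semenova and Syrgkanis on $\ell_1$-regularized estimation with a Neyman orthogonal loss and an estimated nuisance component. Both theorems follow from one inequality. For convex losses, the usual argument re-establishes restricted strong convexity with a smaller curvature and then bounds the two error norms in turn. We replace these steps by a single division, since a difference of squares shows that the two sides of the inequality share a factor. This gives smaller constants under a weaker sample size condition.

For non-convex losses, no cone argument is needed. That theorem is false as printed, because its condition on the penalty contains the radius of the search set where the diameter is required. We prove it with this correction and show that no smaller multiple of the radius suffices.

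## 1 Introduction

Consider a parameter defined by the extremum problem

$$\theta_0=\arg\min_{\theta} L_D(\theta,g_0), \tag{1}$$

where $L_D$ is a population loss and $g_0$ is an unknown, possibly infinite dimensional, nuisance component. The vector $\theta_0\in\mathbb R^p$ has $k$ non-zero coordinates. Chernozhukov, Nekipelov, Semenova and Syrgkanis [4] showed that, for an orthogonal loss, an error in $g_0$ has only a second-order effect on the regularized estimate of $\theta_0$. Their main results are Theorem 4, for non-convex losses, and Theorem 6, for convex losses. We give a simpler, self-contained proof of both.

**Two-stage Estimation.** The estimator of [4] uses auxiliary data $S'$ and an empirical loss $L_S$ built from an independent sample $S$ of size $n$.

> **Algorithm 1** (Plug-in Regularized Estimator [4])
>
> **Input:** a weight $\lambda>0$ and a convex search set $\mathcal T\subseteq\mathbb R^p$.
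>
> 1. Compute an estimate $\hat g$ of $g_0$ from $S'$.
> 2. Return any local minimum $\hat\theta$ of $L_S(\theta,\hat g)+\lambda\|\theta\|_1$ on $\mathcal T$.

**Outline of Main Result.** Let $\nu=\hat\theta-\theta_0$. The plug-in loss has curvature $\gamma\|\nu\|_2^2$ only up to a tolerance $\zeta\|\nu\|_1^2$, and $\zeta$ is of first order in the nuisance error. The proof has to dispose of this tolerance.

In the convex case, put $m=4\sqrt k\|\nu\|_2$ and $s=\|\nu\|_1$. A small step from $\hat\theta$ toward $\theta_0$ cannot lower the objective. When $16k\zeta<\gamma$ and $\nu\ne0$, this gives $s\le m$ and

$$\frac{\gamma}{16k}\,(m^2-s^2)<\frac\lambda2\,(m-s).$$

Cancelling $m-s$ leaves $m+s<8k\lambda/\gamma$, which contains both rates. In the non-convex case the same step is used, and the tolerance is bounded through the diameter of the search set.

**A Correction.** The proof of [4, Theorem 4] uses $\|\nu\|_1\le R$ just before its Equation (93), where $R$ is the radius of the search ball. The hypotheses only give $\|\nu\|_1\le 2R$. Appendix A shows that both printed conclusions can fail, so our Theorem 1 has $2R$ in the condition on $\lambda$. Remark 1 records what remains true under the printed condition.

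**Literature Review.** We draw on two bodies of work. The first is orthogonal estimation with sample splitting [3, 4, 6]. Our bound on the plug-in gradient at $\theta_0$ is the standard one, and we prove it as in [4, Lemma 16].

The second is the theory of $\ell_1$-penalized estimation for convex [1, 7, 9] and non-convex [5, 8] losses. The step toward $\theta_0$ is a form of van de Geer's two point inequality [10, 5]. Huang and Zhang [7, Lemma 1] state the resulting bound on the symmetric Bregman distance and deduce the cone condition from it. Our non-convex argument combines known devices: the use of the search radius in Loh and Wainwright [8], and completion of the square as in [2, Theorem 6.1].

The shortest earlier route we know to the convex theorem starts from the lemma of [7] and continues as in [4, Lemmas 17 and 19]. It converts the tolerance to the $\ell_2$ norm, absorbs it into the curvature, solves for the $\ell_2$ error, and returns to the cone for the $\ell_1$ error. The cancellation above replaces all four steps, and we have not seen it elsewhere. Zhang [11] also tracks the defect in a cone-type relation, for the different purpose of finding sharp restricted isometry thresholds.

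## 2 Convergence of the Plug-in Regularized Estimator

The assumptions below are those of [4], with the same numbering. Fix $n$ and a confidence level $\delta$, and suppress $\delta$ in subscripts. All rates and constants are non-negative. The nuisance component lies in a convex set $\mathcal G$ with a norm $\|\cdot\|$. The losses are differentiable in $\theta$, and $\theta_0$ satisfies the first-order condition $\nabla_\theta L_D(\theta_0,g_0)=0$. Write $T$ for the support of $\theta_0$, and $\nu_T$ for the restriction of $\nu$ to $T$.

**First-Stage Rate.** The first stage enters only through its accuracy.

**REGULARITY ASSUMPTION 1** (Nuisance Error). *There is a set $\mathcal G_n\subseteq\mathcal G$ containing $g_0$ such that $\|g-g_0\|\le g_n$ on $\mathcal G_n$, and $\hat g\in\mathcal G_n$ with probability at least $1-\delta$.*

**Orthogonality.** For $g\in\mathcal G_n$ and $u\in[0,1]$, let $\phi_g(u)=\nabla_\theta L_D(\theta_0,g_0+u(g-g_0))$.

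**ASSUMPTION 2** (Orthogonal Loss). *For every $g\in\mathcal G_n$, $\phi_g'(0)=0$.*

**REGULARITY ASSUMPTION 3** (Second Pathwise Derivative). *For every $g\in\mathcal G_n$, the path $\phi_g$ is continuous on $[0,1]$ and twice differentiable on $[0,1)$, with $\|\phi_g''(u)\|_\infty\le B\|g-g_0\|^2$.*

Continuity at $u=1$ is tacit in the Taylor expansion of [4].

**Convergence of the empirical gradient.** Concentration is required for one $g$ at a time.

**REGULARITY ASSUMPTION 4** (Empirical Gradient). *For each $g\in\mathcal G_n$, with probability at least $1-\delta$,*

$$\|\nabla_\theta L_S(\theta_0,g)-\nabla_\theta L_D(\theta_0,g)\|_\infty\le\epsilon_n.$$

**Curvature of the loss.** The symmetric Bregman distance in direction $\nu$ is

$$H_g(\nu)=\langle\nabla_\theta L_S(\theta_0+\nu,g)-\nabla_\theta L_S(\theta_0,g),\,\nu\rangle.$$

It is controlled on a set of directions $\mathcal B$. This set may depend on $S'$, in which case the next two probabilities are conditional on $S'$.

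**ASSUMPTION 5** (Restricted Curvature on $\mathcal B$). *There is $\gamma>0$ such that, with probability at least $1-\delta$,*

$$\forall\nu\in\mathcal B:\quad H_{g_0}(\nu)\ge\gamma\|\nu\|_2^2-\kappa_n\|\nu\|_1-\tau_n\|\nu\|_1^2.$$

**REGULARITY ASSUMPTION 6** (Lipschitz Curvature on $\mathcal B$). *For each $g\in\mathcal G_n$, with probability at least $1-\delta$,*

$$\forall\nu\in\mathcal B:\quad |H_g(\nu)-H_{g_0}(\nu)|\le L(\|g-g_0\|+\xi_n)\|\nu\|_1^2.$$

The rates enter the theorems through two quantities:

$$a_n=\epsilon_n+Bg_n^2+\kappa_n,\qquad \zeta_n=\tau_n+L(g_n+\xi_n). \tag{2}$$

### 2.1 Local Optimization Without Convexity

Here the search is confined to a ball around a preliminary estimate.

**ASSUMPTION 7** (Preliminary Estimator). *An estimator $\tilde\theta$ satisfies $\|\tilde\theta-\theta_0\|_1\le R$ with probability at least $1-\delta$.*

**Theorem 1** (Convergence Rate for a Non-Convex Loss). *Let $\mathcal T=\{\theta:\|\theta-\tilde\theta\|_1\le R\}$. Let Assumptions 1–7 hold, with $\mathcal B\supseteq\mathcal T-\theta_0$ whenever $\theta_0\in\mathcal T$. Suppose that $\lambda\ge\eta:=a_n+2\zeta_nR$. Then, with probability at least $1-5\delta$, every output of Algorithm 1 satisfies*

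$$\|\hat\theta-\theta_0\|_2\le\frac{\sqrt k}{\gamma}(\lambda+\eta),\qquad (\lambda-\eta)\|\hat\theta-\theta_0\|_1\le\frac{k\lambda^2}{\gamma}. \tag{3}$$

*In particular, if $\lambda/2\ge a_n+2\zeta_nR$, then*

$$\|\hat\theta-\theta_0\|_2\le\frac{3\sqrt k}{2\gamma}\lambda,\qquad \|\hat\theta-\theta_0\|_1\le\frac{2k}{\gamma}\lambda. \tag{4}$$

**Remark 1** (The Printed Condition). Theorem 4 of [4] asserts (4), with $6k$ in place of $2k$, under $\lambda/2\ge a_n+\zeta_nR$. That condition says $\lambda-\eta\ge a_n$, so (3) still gives

$$\|\hat\theta-\theta_0\|_2\le 2\sqrt k\lambda/\gamma,\qquad a_n\|\hat\theta-\theta_0\|_1\le k\lambda^2/\gamma.$$

Under the same condition, (4) holds for every output with $\|\hat\theta-\theta_0\|_1\le R$, since our proof then applies with $R$ in place of $2R$. This is the case covered by the argument in [4].

The correction does not affect the second-order rate of [4, Corollary 5], which comes from running the estimator twice.

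**Corollary 2** (Convergence Rate with a Preliminary Step). *Suppose that $\|\theta_0\|_1\le R_0$ and $a_n>0$, and set*

$$\lambda_0=2(a_n+2\zeta_nR_0),\qquad R_1=2k\lambda_0/\gamma,\qquad \lambda_1=2(a_n+2\zeta_nR_1).$$

*Let Assumptions 1–6 hold on $\mathcal B=\{\nu:\|\nu\|_1\le2\max(R_0,R_1)\}$. Compute $\tilde\theta$ with weight $\lambda_0$ on the $\ell_1$-ball of radius $R_0$ around $0$. With the same $S$ and $\hat g$, compute $\hat\theta$ with weight $\lambda_1$ on the $\ell_1$-ball of radius $R_1$ around $\tilde\theta$. Then, with probability at least $1-4\delta$,*

$$\|\hat\theta-\theta_0\|_2\le\frac{3\sqrt k}{\gamma}\left[\Big(1+\frac{8k\zeta_n}{\gamma}\Big)a_n+\frac{16kR_0}{\gamma}\,\zeta_n^2\right].$$

### 2.2 Global Optimization of a Convex Loss

Under convexity, curvature is needed only on the cone

$$\mathcal C(T;3)=\{\nu:\|\nu_{T^c}\|_1\le3\|\nu_T\|_1\}=\{\nu:\|\nu\|_1\le4\|\nu_T\|_1\}.$$

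**ASSUMPTION 8** (Convexity). *For every $g\in\mathcal G_n$, the loss $L_S(\cdot,g)$ is convex.*

**Theorem 3** (Convergence Rate for a Convex Loss). *Let Assumptions 1–6 and 8 hold with $\mathcal B=\mathcal C(T;3)$, and let $\mathcal T=\mathbb R^p$. Suppose that $16k\zeta_n<\gamma$ and $\lambda/2\ge a_n$. Then, with probability at least $1-4\delta$, every output of Algorithm 1 satisfies*

$$\|\hat\theta-\theta_0\|_2\le\frac{2\sqrt k}{\gamma}\lambda,\qquad \|\hat\theta-\theta_0\|_1\le\frac{4k}{\gamma}\lambda. \tag{5}$$

This contains [4, Theorem 6], which assumes $16k\zeta_n\le\gamma/2$ and has the constants $3$ and $12$. The margin $\gamma/2$ arises there because absorbing the tolerance gives bounds proportional to $(\gamma-16k\zeta_n)^{-1}$. Cancellation produces no such factor.

## A Omitted Remarks from Section 2

The two examples below justify the correction in Theorem 1 and are not used in the proofs. In both, the loss does not depend on $g$, its gradient vanishes at $\theta_0$, and $k=\gamma=1$. Assumptions 1–7 hold surely, with $\mathcal B=\mathbb R^p$, $a_n=0$ and $\zeta_n=\tau_n$.

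### A.1 The Diameter Is Needed for the $\ell_2$ Bound

Fix $c\in[1,2)$. Take $p=1$, $\theta_0=2$ and $\tilde\theta=R=1$, so that $\mathcal T=[0,2]$. Set

$$\tau_n=\frac1{1+c},\qquad \lambda=\frac{2c}{1+c},\qquad L_S(\theta)=L_D(\theta)=\frac\lambda4(\theta-2)^2.$$

Then $H_{g_0}(\nu)=\nu^2-\tau_n\nu^2$ and $\lambda/2=a_n+c\,\zeta_nR$. On $\mathcal T$ the penalized objective equals $\lambda(1+\theta^2/4)$, whose only local minimum is $\hat\theta=0$. Hence

$$|\hat\theta-\theta_0|=2>\frac{3c}{1+c}=\frac32\lambda.$$

So the $\ell_2$ bound in (4) fails if $2R$ is replaced by $cR$. The choice $c=1$ contradicts the printed theorem and attains the constant $2$ in Remark 1.

### A.2 No Constant Repairs the Printed $\ell_1$ Bound

Let $p=1+N^2$ for a positive integer $N$. Write $\mathbf 1$ for the all-ones vector and $e_1$ for the first coordinate vector. Set

$$v=\Big(1,\frac1{2N},\dots,\frac1{2N}\Big),\qquad \tau_n=\frac1{\|v\|_1},\qquad w=2e_1-v-\frac{\tau_n}2\mathbf 1.$$

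Then $\|v\|_1=1+N/2$, $\|v\|_2^2=5/4$ and $\langle w,v\rangle=1/4$. Take $\theta_0=-2e_1$, $\tilde\theta=\theta_0+v/2$, $R=\|v\|_1/2$ and $\lambda=1$, so that $\lambda/2=a_n+\zeta_nR$. Let the data be a fair random sign $\sigma$, and define

$$L_S(\theta_0+\nu)=\frac12\|\nu\|_2^2+2\langle w,\nu\rangle^2+\frac{\sigma\tau_n}2\langle\mathbf 1,\nu\rangle^2,\qquad L_D=\mathbb E L_S.$$

Assumption 5 holds because $|\langle\mathbf 1,\nu\rangle|\le\|\nu\|_1$.

Suppose that $\sigma=-1$. Near $\theta_0+v$ the penalty is linear, and the gradient of the penalized objective at that point is

$$(v+w-\mathbf 1)+(\mathbf 1-2e_1)=-\frac{\tau_n}2\mathbf 1.$$

A small displacement $h\neq0$ stays in $\mathcal T$ exactly when $d:=-\langle\mathbf 1,h\rangle\ge0$. It then changes the objective by

$$\frac{\tau_n}2(d-d^2)+\frac12\|h\|_2^2+2\langle w,h\rangle^2>0.$$

Thus, with probability $1/2$, the point $\theta_0+v$ is a strict local minimum. Its $\ell_1$ error $1+N/2$ is unbounded in $N$, while $k\lambda/\gamma=1$.

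## B Omitted Proofs for Section 2

### B.1 The Common Inequality

Conditioning on $S'$ fixes $\hat g$ and leaves the law of $S$ unchanged. By a union bound, there is therefore an event $\mathcal E$ of probability at least $1-4\delta$ on which $\hat g\in\mathcal G_n$ and the inequalities of Assumptions 4–6 hold at $g=\hat g$. We work on $\mathcal E$ and write

$$f=L_S(\cdot,\hat g),\qquad \nu=\hat\theta-\theta_0,\qquad s=\|\nu\|_1,\qquad t=\|\nu_T\|_1\le\sqrt k\|\nu\|_2.$$

Since $\phi_{\hat g}(0)=\phi_{\hat g}'(0)=0$, the mean value theorem, applied twice to each coordinate, gives $\|\phi_{\hat g}(1)\|_\infty\le Bg_n^2$. By Assumption 4,

$$\|\nabla f(\theta_0)\|_\infty\le\epsilon_n+Bg_n^2=a_n-\kappa_n. \tag{6}$$

Suppose that $\theta_0\in\mathcal T$, and move from $\hat\theta$ to $\hat\theta-u\nu\in\mathcal T$ for small $u>0$. Off $T$, each coordinate is multiplied by $1-u$, so the $\ell_1$ norm falls by $u(s-t)$. On $T$, it rises by at most $ut$. Local minimality gives

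$$f(\hat\theta)-f(\hat\theta-u\nu)\le\lambda u(2t-s).$$

Dividing by $u$ and letting $u\downarrow0$ yields $\langle\nabla f(\hat\theta),\nu\rangle\le\lambda(2t-s)$. Together with (6), this proves the right half of

$$\gamma\|\nu\|_2^2-\zeta_ns^2\ \overset{\text{if }\nu\in\mathcal B}{\le}\ H_{\hat g}(\nu)+\kappa_ns\ \le\ 2\lambda t-(\lambda-a_n)s. \tag{7}$$

The left half is the sum of the lower bounds in Assumptions 5 and 6.

### B.2 Proof of Main Theorem for Non-Convex Losses

*Proof of Theorem 1.* With probability at least $1-5\delta$, the event $\mathcal E$ occurs and $\theta_0\in\mathcal T$. Then $\nu\in\mathcal B$ and $s\le2R$, so (7) gives

$$\gamma\|\nu\|_2^2+(\lambda-\eta)s\le2\lambda t.$$

Since $s\ge t$, we get $\gamma\|\nu\|_2^2\le(\lambda+\eta)\sqrt k\|\nu\|_2$, which is the first bound in (3). The second follows from $2\lambda t\le2\lambda\sqrt k\|\nu\|_2\le\gamma\|\nu\|_2^2+k\lambda^2/\gamma$. $\square$

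*Proof of Corollary 2.* On $\mathcal E$ the preceding argument is deterministic, so we may apply it twice. In the first run, (4) gives $\|\tilde\theta-\theta_0\|_1\le R_1$. In the second, it gives $\|\hat\theta-\theta_0\|_2\le3\sqrt k\lambda_1/(2\gamma)$, which is the stated bound. $\square$

### B.3 Proof of Main Theorem for Convex Losses

*Proof of Theorem 3.* Assume $\nu\ne0$. Convexity gives $H_{\hat g}(\nu)\ge0$, and the right side of (7) is at most $\frac\lambda2(4t-s)$. Hence

$$0<s\le4t\le m:=4\sqrt k\|\nu\|_2.$$

In particular $k\ge1$ and $\nu\in\mathcal B$. Since $\zeta_n<\gamma/(16k)$, inequality (7) gives

$$\frac{\gamma}{16k}(m-s)(m+s)<\gamma\|\nu\|_2^2-\zeta_ns^2\le\frac\lambda2(m-s).$$

The strict inequality excludes $m=s$. Dividing by $m-s>0$ leaves

$$m+s<\frac{8k\lambda}{\gamma}.$$

Both $m$ and $2s$ are at most $m+s$, which proves (5). $\square$
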